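# AN ELEMENTARY PROOF OF THE NULL LIMITS IN NONPARAMETRIC HETEROGENEITY TESTING

Claude

*Autonomous unpublished manuscript*

Lu, Cheng and Liu (2016) introduced three penalized likelihood ratio tests for heterogeneity among a growing number of sub-populations. Their main theorem states that the null distributions are nearly Chi-square. We give a short, self-contained derivation of these limits from one exact identity, one second-moment bound and Lindeberg's replacement argument. It needs no entropy condition and no sub-Gaussian tails, and it admits more sub-populations. It also shows that the original statement needs two corrections: the simultaneous test is wrongly normalized, and the simple test requires a bias condition, which we identify exactly.

**1. Introduction.** Data pooled from many sources may share some features and differ in others, and one would like to detect the differences without refitting the pooled sample. Lu, Cheng and Liu (2016), henceforth LCL, formulate this problem through the varying coefficient model

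$$Y=g_0(X)+Z\beta_{0j}(X)+\epsilon,\qquad j=1,\dots,s. \tag{1.1}$$

Each of the $s$ sub-populations supplies $n$ observations, and $s$ may grow with $n$. With the common function $g_0$ as a nuisance, three null hypotheses are of interest:

(a) Simple test: $\beta_{0j}=\beta_0$, for a given $j$ and a given function $\beta_0$.

(b) Pairwise test: $\beta_{0j}=\beta_{0j'}$, for given $j\ne j'$.

(c) Simultaneous test: $\beta_{01}=\dots=\beta_{0s}$.

Theorem 4.1 of LCL gives the null limits of their three statistics. Its proof uses chaining, peeling and exponential inequalities to obtain a convergence rate and then a Bahadur representation. It concludes with de Jong's (1987) limit theorem for degenerate U-statistics.

We use none of these tools. Because the loss is quadratic, each likelihood ratio equals a squared norm plus error terms. Every error term contains a Hessian error applied to an estimation error, so a single second-moment bound controls them all. Given the design, the sum of the squared norms is an ordinary quadratic form in the noise. The three tests are then handled together, and their constants are the traces of a graph Laplacian and of its square.

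Our hypotheses are weaker than those of LCL (Proposition 4.2), and we recover their conclusion for (b). Their other two conclusions are false as stated, so we prove corrected versions. For (a), their conclusion holds if and only if a penalty bias is negligible. This is so for every tuning they recommend, but not under their general hypotheses (Section 5.2). For (c), their variance is too small by a factor tending to two, and their centering counts $s$ summands instead of $s-1$ (Remark 4.4). Their separate theorems on power and on homogeneity testing are not treated here.

We know of no other proof of this theorem, but the ingredients have precedents. The inner product in Section 2.2 is that of LCL, following Shang and Cheng (2013), who also met the penalty bias in the one-sample test. Hilbert–Schmidt variance bounds and resolvent identities are standard in kernel ridge regression; see Caponnetto and De Vito (2007) and Lin, Guo and Zhou (2017). The closest testing argument is that of Liu, Shang and Cheng (2018a), who exploit the quadratic loss for a Wald statistic with homogeneous data. They still need a uniform empirical process bound, verified kernel by kernel, and a tail condition on the eigenvalues. Conditioning on the design is used in Liu, Shang and Cheng (2018b), and the replacement argument for polynomials is classical (Rotar', 1979; Mossel, O'Donnell and Oleszkiewicz, 2010). For a regression spline analogue of (c), Wang, Fang, Lian and Liang (2017) state degrees of freedom that agree with ours as $s\to\infty$.

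Section 2 sets up the function spaces. Section 3 gives the assumptions and the second-moment bound. The null limits are stated in Section 4 and illustrated in Section 5. Proofs are in Appendices A and B.

**Notations:** Limits are taken as $n\to\infty$, and $N=ns$. We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ independent of $n$ and of the sub-population indices, and $a\asymp b$ if also $b\lesssim a$. The operator and Hilbert–Schmidt (Frobenius) norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$. As in LCL, $T_n\overset a\sim\chi^2_{v_n}$ means that $v_n\to\infty$ and $(T_n-v_n)/\sqrt{2v_n}\rightsquigarrow N(0,1)$.

**2. Background.** This section recalls the geometry in which the expected Hessian of the loss is the identity.

2.1. *Reproducing Kernel Hilbert Space.* Let $\mathcal H_1,\mathcal H_2$ be nonzero reproducing kernel Hilbert spaces (RKHS) with Mercer eigen-systems $(\mu_{1,k},\phi_k)$ and $(\mu_{2,k},\psi_k)$. Each system is orthonormal under the law of $X$. Thus $\|\sum_k\theta_k\phi_k\|_{\mathcal H_1}^2=\sum_k\theta_k^2/\mu_{1,k}$, and likewise for $\mathcal H_2$. Zero eigenvalues are omitted. Finitely many eigenvalues may be infinite, corresponding to unpenalized directions, and the rest are summable.

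2.2. *Product Hilbert Space.* Let $U=(X,Z)$, where $Z$ is independent of $X$ with mean zero and variance $\sigma_z^2>0$. For $f=(g,\beta)\in\mathcal H_1\times\mathcal H_2$, put $f(x,z)=g(x)+z\beta(x)$. Given $\lambda_1,\lambda_2>0$, define the Hilbert norm

$$\|f\|^2=\mathbb E f(U)^2+\lambda_1\|g\|_{\mathcal H_1}^2+\lambda_2\|\beta\|_{\mathcal H_2}^2 .$$

Since $\mathbb EZ=0$, the map $\Pi(g,\beta)=(0,\beta)$ is an orthogonal projection. The vectors

$$(1+\lambda_1/\mu_{1,k})^{-1/2}(\phi_k,0),\qquad(\sigma_z^2+\lambda_2/\mu_{2,k})^{-1/2}(0,\psi_k)$$

form an orthonormal basis $\{e_\nu\}$, and $K_u=\sum_\nu e_\nu(u)e_\nu$ satisfies $\langle K_u,f\rangle=f(u)$.

The operator $\Sigma=\mathbb E[K_U\otimes K_U]$ is diagonal in this basis, with entries in $(0,1]$. The operator $W=I-\Sigma$ represents the penalty:

$$\|Wf\|^2\le\langle f,Wf\rangle=\lambda_1\|g\|_{\mathcal H_1}^2+\lambda_2\|\beta\|_{\mathcal H_2}^2. \tag{2.1}$$

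The nonzero eigenvalues of $V=\Pi\Sigma\Pi$ are $w_k=\sigma_z^2/(\sigma_z^2+\lambda_2/\mu_{2,k})$. We set

$$\tau_1=\sum_kw_k,\qquad\tau_2=\sum_kw_k^2,\qquad\gamma=\sum_k\frac1{1+\lambda_1/\mu_{1,k}}+\frac{\tau_1}{\sigma_z^2},$$

so that $\tau_2\le\tau_1\lesssim\gamma$. In LCL's notation, $h=1/\gamma$ and $h_2=\sigma_z^2/\tau_1$.

**3. Two-Step Estimation.** The $j$-th sample from (1.1) is indexed by $\mathcal I_j$, where $|\mathcal I_j|=n$. The $N$ triples $(X_i,Z_i,\epsilon_i)$ are i.i.d. with a fixed law. Write $f_{0j}=(g_0,\beta_{0j})$ and $K_i=K_{U_i}$.

3.1. *Model Assumptions.* The kernels and the true functions may depend on $n$, provided that the following bounds are uniform.

**Assumption 3.1** (Covariate and Noise). The variables $X,Z,\epsilon$ are independent, $Z$ is bounded, $\mathbb EZ=\mathbb E\epsilon=0$, $\mathbb E\epsilon^2=\sigma^2>0$ and $\mathbb E\epsilon^4<\infty$.

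**Assumption 3.2** (Eigenfunctions). The functions $\phi_k,\psi_k$ are uniformly bounded.

**Assumption 3.3** (True Functions). $\|g_0\|_{\mathcal H_1}+\max_j\|\beta_{0j}\|_{\mathcal H_2}\lesssim1$.

All three belong to LCL's setting. Their Assumption 3.1 says "pairwise" independent, but their introduction takes $Z$ independent of $X$ and $\epsilon$. This must be read jointly, since their proofs need $\mathbb E[\epsilon\mid X,Z]=0$. Assumption 3.3 is implicit in their paper, where it is used in (S.7) and (S.8).

We use Assumption 3.2 only through the bound

$$\|K_U\|^2=\sum_\nu e_\nu(U)^2\lesssim\gamma. \tag{3.1}$$

3.2. *Estimation Error.* In the first step, $\hat f_j=(\hat g_j,\hat\beta_j)$ minimizes

$$\mathcal L_j(f)=\frac1{2n}\sum_{i\in\mathcal I_j}\big(Y_i-\langle K_i,f\rangle\big)^2+\frac12\langle f,Wf\rangle .$$

In the second step, $g_0$ is estimated by $\bar g=s^{-1}\sum_j\hat g_j$. Define

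$$\delta_j=\hat f_j-f_{0j},\qquad D_j=\frac1n\sum_{i\in\mathcal I_j}K_i\otimes K_i-\Sigma,\qquad\eta_j=\frac1n\sum_{i\in\mathcal I_j}\epsilon_iK_i,\qquad S_j=\eta_j-Wf_{0j}.$$

The loss is quadratic, with Hessian $I+D_j$ and with gradient $-S_j$ at $f_{0j}$. Hence

$$(I+D_j)\delta_j=S_j,\qquad\mathcal L_j(\hat f_j+f)-\mathcal L_j(\hat f_j)=\tfrac12\langle f,(I+D_j)f\rangle. \tag{3.2}$$

Let

$$\Delta=\max_j\|D_j\|_F,\qquad\Omega=\{\Delta\le1/2\},\qquad\kappa^2=\gamma\,(\gamma/n+\lambda_1+\lambda_2).$$

The next lemma is the only estimate we need on the estimators. It is proved in Appendix A.

**Lemma 3.4.** Under Assumptions 3.1–3.3, we have $\mathbb E\Delta^2\lesssim s\gamma^2/n$. Moreover, for all $1\le j,l\le s$ and $P\in\{I,\Pi,I-\Pi\}$,

$$\mathbb E\big[\|D_jP\delta_l\|^2\,1_\Omega\big]\lesssim\kappa^2/n .$$

**4. Penalized Likelihood Ratio Theory.** We first state the null limits and then compare them with the original statement.

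4.1. *Heterogeneity Testing.* Set $\hat\beta_0=\beta_0$ and

$$T_{jl}=2n\big[\mathcal L_j(\bar g,\hat\beta_l)-\mathcal L_j(\bar g,\hat\beta_j)\big].$$

LCL's statistics for (a)–(c) are given by

$$-2n\,\mathrm{PLRT}=T_{j0},\qquad-2n\,\mathrm{PLRT}^{(j,j')}=T_{jj'}+T_{j'j},\qquad-2n\,\mathrm{PLRT}^s=\sum_{j=1}^{s-1}T_{j,j+1}.$$

Their constants are $\sigma_T^2=\sigma^2h_2\tau_1$ and $\rho_T^2=\sigma^4h_2\tau_2$. (Their theorem misprints $h$ for $h_2$ in $\rho_T^2$; compare their Appendix C.1 and Lemma S.9.) The scale and the degrees of freedom are therefore

$$r_T=\frac{\sigma_T^2}{\rho_T^2}=\frac{\tau_1}{\sigma^2\tau_2},\qquad u_n=\frac{\sigma_T^4}{h_2\rho_T^2}=\frac{\tau_1^2}{\tau_2}.$$

For $\beta_0=\sum_k\theta_k\psi_k$, define the penalty bias

$$B_n=n\|W(0,\beta_0)\|^2=n\lambda_2\sum_k(1-w_k)\frac{\theta_k^2}{\mu_{2,k}}. \tag{4.1}$$

**Theorem 4.1.** Let Assumptions 3.1–3.3 hold, let $\tau_2\gtrsim1$, and suppose that

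$$s\kappa^2\,\tau_1/\tau_2\to0. \tag{4.2}$$

Each statement below holds under the corresponding null hypothesis.

(a) Let $\tau_2\to\infty$. Then $-2nr_T\,\mathrm{PLRT}\overset a\sim\chi^2_{u_n}$ if and only if $B_n=o(\sqrt{\tau_2})$. Under the weaker condition $B_n=o(\tau_2)$,

$$r_T\,(-2n\,\mathrm{PLRT}-B_n)\overset a\sim\chi^2_{u_n}.$$

(b) Let $\tau_2\to\infty$. Then $-\frac12nr_T\,\mathrm{PLRT}^{(j,j')}\overset a\sim\chi^2_{u_n}$.

(c) Let $s\ge2$ and $s\tau_2\to\infty$. Then, with $c_s=(s-1)/(3s-4)$,

$$-2c_s\,nr_T\,\mathrm{PLRT}^s\overset a\sim\chi^2_{2(s-1)c_su_n}.$$

If $s\to\infty$, both occurrences of $c_s$ may be replaced by $1/3$.

4.2. *Comparison with the Original Statement.* Among other conditions, LCL assume that $nh_2\lambda_2\to0$ and, in their (3.11), that

$$\frac\gamma n(\sqrt n\,\xi_\lambda+1)\,r_n\log N=o(N^{-1/2}),\qquad r_n=\sqrt{\gamma/n}\,\log N+\sqrt{\lambda_1}+\sqrt{\lambda_2}. \tag{4.3}$$

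Here $\xi_\lambda=\omega(t)/t$, where $t$ is a constant multiple of $\sqrt{\gamma\min(\lambda_1,\lambda_2)}$ and

$$\omega(t)=\int_0^t\sqrt{\log(1+\mathcal N(v))}\,dv.$$

The quantity $\mathcal N(v)$ is the sup-norm covering number of $\{f:\|f\|_{\sup},\|g\|_{\mathcal H_1},\|\beta\|_{\mathcal H_2}\le1\}$.

**Proposition 4.2.** If $\tau_2\gtrsim1$, then (4.3) implies (4.2). For fixed kernels, $nh_2\lambda_2\to0$ implies that $\tau_2\gtrsim1$ and that

$$\tau_2\to\infty\iff u_n\to\infty,\qquad s\tau_2\to\infty\iff su_n\to\infty .$$

Divergence of the degrees of freedom is part of the definition of $\overset a\sim$. Theorem 4.1 therefore applies throughout LCL's setting, with no condition on how the eigenvalues decay.

**Remark 4.3.** For a fixed kernel, a fixed $\beta_0$ and $\lambda_2\to0$, dominated convergence in (4.1) gives $B_n=o(n\lambda_2)$. So LCL's conclusion for (a) holds whenever $n\lambda_2\lesssim\sqrt{\tau_2}$. This covers the choices of $\lambda_2$ that they recommend for this test. If $\tau_2\asymp\tau_1$, their weaker condition $nh_2\lambda_2\to0$ suffices for the recentered statistic.

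**Remark 4.4.** For (c), LCL assert that $-\frac43nr_T\,\mathrm{PLRT}^s\overset a\sim\chi^2_{\tilde u_N}$ with $\tilde u_N=\frac43su_n$. By (B.4) below,

$$\frac{-\frac43nr_T\,\mathrm{PLRT}^s-\tilde u_N}{\sqrt{2\tilde u_N}}=\sqrt{2-\frac8{3s}}\;\zeta_n-\sqrt{\frac{2u_n}{3s}},\qquad\zeta_n\rightsquigarrow N(0,1).$$

The limit is never $N(0,1)$, and it is $N(0,2)$ when $s/u_n\to\infty$. The variance discrepancy arises in their Appendix C.1.2. Two observations from the same interior sub-population occur together in two summands of $\mathrm{PLRT}^s$, but are counted there only once.

**5. Examples.** We make (4.2) explicit for the usual kernels, and then show that the bias condition in (a) cannot be dropped.

5.1. *Three RKHS Families.* Suppose that $\tau_2\asymp\tau_1$ and $\lambda_1=\lambda_2=\lambda\lesssim\gamma/n$. Then (4.2) reads $s\gamma^2=o(n)$, whereas (4.3) forces $s\gamma^3=o(n)$.

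- **Finite rank kernel.** For a fixed rank and $\lambda\asymp1/n$, part (c) holds when $s\to\infty$ and $s=o(n)$.
- **Exponentially decaying kernel** ($\mu_k\asymp e^{-\alpha k^p}$). For $\lambda\asymp(\log n)^{1/(2p)}/n$, we have $\gamma\asymp\tau_2\asymp(\log n)^{1/p}$. Any $s=o(n/(\log n)^{2/p})$ is allowed.
- **Polynomially decaying kernel** ($\mu_k\asymp k^{-2m}$, $m>3/4$). For $\lambda\asymp n^{-4m/(4m+1)}$, we have $\gamma\asymp\tau_2\asymp n^{2/(4m+1)}$. Any $s=o(n^{(4m-3)/(4m+1)})$ is allowed.

5.2. *Smoothing Spline Regression.* Let $X$ be uniform on $[0,1]$, $Z$ a random sign and $\epsilon$ standard normal. Let $\mathcal H_1=\mathcal H_2$ be the periodic Sobolev space of order two. Then $\mu_k\asymp k^{-4}$ for $k\ge1$. Also $\log\mathcal N(v)\lesssim v^{-1/2}$ (Birman and Solomjak, 1967), so $\omega(t)\lesssim t^{3/4}$ for $t\le1$. Take

$$g_0=0,\qquad\beta_{0j}=\beta_0=\sum_{k\ge1}\mu_k^{1/2}k^{-5/8}\psi_k,\qquad\lambda_1=\lambda_2=\lambda=n^{-5/6},\qquad s=\lfloor n^{1/5}\rfloor.$$

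Here $\gamma\asymp\tau_2\asymp n^{5/24}$, $r_n\asymp n^{-19/48}\log n$ and $\xi_\lambda\lesssim n^{5/64}$. All of LCL's hypotheses hold:

- Their Assumptions 3.1 and 3.2 are immediate, and their Assumption 3.3 follows from the concavity of $\omega$.
- We have $nh_2\lambda\asymp n^{-1/24}$ and $(Nh_2^2)^{-1}\le(nh_2^2)^{-1}\asymp n^{-7/12}$.
- Their (3.10) holds because $\log(N\xi_\lambda\gamma/\lambda)=O(\log N)$.
- Condition (4.3) holds because $\sqrt s\,\gamma\xi_\lambda r_n\log N\lesssim n^{1/10-7/64}\log^2n$.
- Their (3.12) holds because $r_n^{-1}\omega(r_n\sqrt{\lambda\gamma})(n\lambda/\gamma)^{-1/2}\log N\lesssim n^{-11/96}\log n$.

However, (4.1) gives

$$B_n\gtrsim n\lambda\sum_{k\ge\lambda^{-1/4}}k^{-5/4}\asymp n^{11/96},\qquad\text{while}\qquad\sqrt{\tau_2}\asymp n^{10/96}.$$

By (B.4), the uncorrected simple test rejects this true null with probability tending to one. The recentered test remains valid.

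## APPENDIX A: THE SECOND-MOMENT BOUND

**A.1. Proof of Lemma 3.4.** The operator $D_j$ is a centered average of $n$ i.i.d. terms. By (3.1) and $\|\Sigma\|_{\rm op}\le1$, for every nonrandom $f$,

$$\mathbb E\|D_j\|_F^2\le\frac{\mathbb E\|K_U\|^4}n\lesssim\frac{\gamma^2}n,\qquad\mathbb E\|D_jf\|^2\le\frac{\mathbb E[\|K_U\|^2f(U)^2]}n\lesssim\frac\gamma n\|f\|^2. \tag{A.1}$$

Summing the first bound over $j$ gives $\mathbb E\Delta^2\lesssim s\gamma^2/n$.

Given the design $(U_i)_{i\le N}$, the vector $\eta_l$ is centered with covariance $\sigma^2(\Sigma+D_l)/n$. On $\Omega$ this covariance has operator norm at most $2\sigma^2/n$, so

$$\mathbb E\big[\|D_jP\eta_l\|^21_\Omega\big]\le\frac{2\sigma^2}n\,\mathbb E\|D_j\|_F^2\lesssim\frac{\gamma^2}{n^2}.$$

By (A.1) and (2.1), we also have $\mathbb E\|D_jPWf_{0l}\|^2\lesssim\gamma(\lambda_1+\lambda_2)/n$. Together these give

$$\mathbb E\big[\|D_jPS_l\|^21_\Omega\big]\lesssim\kappa^2/n. \tag{A.2}$$

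On $\Omega$, (3.2) yields $\delta_l=S_l-(I+D_l)^{-1}D_lS_l$, and $\|D_jP(I+D_l)^{-1}\|_{\rm op}\le1$. Therefore

$$\|D_jP\delta_l\|\le\|D_jPS_l\|+\|D_lS_l\|,$$

and (A.2) applies to both terms. $\square$

## APPENDIX B: PROOFS FOR THE HETEROGENEITY TESTS

**B.1. Proof of Theorem 4.1.** In each test, $-2n$ times the statistic is a sum $T=\sum_{(j,l)\in\mathcal E}T_{jl}$ over $q\le s$ pairs. Define a symmetric $s\times s$ matrix $A$ by

$$v^\top Av=\sum_{(j,l)\in\mathcal E}(v_j-v_l)^2,\qquad v_0:=0.$$

In all three cases $0\preceq A\preceq4I$ and $\operatorname{tr}A^2\asymp q$. The traces are as follows.

| Test | $\mathcal E$ | $\operatorname{tr}A$ | $\operatorname{tr}A^2$ |
|---|---|---|---|
| (a) | $(j,0)$ | $1$ | $1$ |
| (b) | $(j,j'),(j',j)$ | $4$ | $16$ |
| (c) | $(j,j+1)$, $1\le j<s$ | $2(s-1)$ | $6s-8$ |

Since $\tau_2\le\tau_1$, condition (4.2) gives $s\gamma^2/n\le s\kappa^2\to0$. By Lemma 3.4, $\Delta=o_P(1)$ and $\mathbb P(\Omega)\to1$.

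*Remainder term.* Set $\delta_0=\eta_0=S_0=0$ and $D_0=0$, and let $\bar\delta=s^{-1}\sum_{j=1}^s\delta_j$. Fix $(j,l)\in\mathcal E$. Under the null hypothesis,

$$d:=(0,\hat\beta_l-\hat\beta_j)=\Pi(\delta_l-\delta_j),\qquad e:=(\bar g-\hat g_j,0)=(I-\Pi)(\bar\delta-\delta_j).$$

Apply (3.2) with $f=d+e$ and with $f=e$, and subtract. Since $\langle d,e\rangle=0$,

$$T_{jl}/n=\|d\|^2+\langle d,y\rangle,\qquad y:=D_j(d+2e).$$

By (3.2) again, $d=a+x$, where $a=\Pi(S_l-S_j)$ and $x=\Pi(D_j\delta_j-D_l\delta_l)$. This gives the exact identity

$$T_{jl}=n\|a\|^2+n\langle a,2x+y\rangle+n\langle x,x+y\rangle. \tag{B.1}$$

Lemma 3.4 and Minkowski's inequality show that $n\,\mathbb E[(\|x\|^2+\|y\|^2)1_\Omega]\lesssim\kappa^2$.

Next, $a=\Pi(\eta_l-\eta_j)+b$. In test (a), $b=W(0,\beta_0)$. In tests (b) and (c), $b=0$ because $f_{0j}=f_{0l}$. Put $B=n\|b\|^2$, so that $n\,\mathbb E\|a\|^2\le2\sigma^2\tau_1+B$. Applying Cauchy–Schwarz to (B.1),

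$$\mathbb E\Big[\big|T_{jl}-n\|a\|^2\big|\,1_\Omega\Big]\lesssim\kappa\sqrt{\tau_1+B}+\kappa^2 .$$

In test (a), the cross term $-2n\langle b,\eta_j\rangle$ of $n\|a\|^2$ is centered with variance at most $4\sigma^2B$. By (4.2), $q\kappa\sqrt{\tau_1}+q\kappa^2=o(\sqrt{q\tau_2})$. Summing over $\mathcal E$ and using Markov's inequality, we obtain

$$T=Q+B+O_P(\sqrt B)+o_P(\sqrt{q\tau_2}),\qquad Q:=n\sum_{(j,l)\in\mathcal E}\|\Pi(\eta_j-\eta_l)\|^2. \tag{B.2}$$

*Leading term.* We have $Q=\boldsymbol\epsilon^\top M\boldsymbol\epsilon$, where $\boldsymbol\epsilon=(\epsilon_i)_{i\le N}$ and

$$M_{ii'}=A_{jl}\langle\Pi K_i,\Pi K_{i'}\rangle/n,\qquad i\in\mathcal I_j,\ i'\in\mathcal I_l .$$

The matrix $M$ depends only on the design. We use the following classical fact, proved in Section B.2.

**Lemma B.1.** Let $\boldsymbol\epsilon$ have i.i.d. coordinates with mean $0$, variance $1$ and a finite fourth moment. Let $M\ne0$ be a nonrandom symmetric matrix. Then, for real $t$,

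$$\Big|\mathbb E\exp\Big(\mathrm it\,\frac{\boldsymbol\epsilon^\top M\boldsymbol\epsilon-\operatorname{tr}M}{\sqrt2\,\|M\|_F}\Big)-e^{-t^2/2}\Big|\le C\,\frac{\|M\|_{\rm op}+(\sum_iM_{ii}^2)^{1/2}}{\|M\|_F},$$

where $C$ depends only on $t$ and the fourth moment.

To apply it, let $V_j=n^{-1}\sum_{i\in\mathcal I_j}\Pi K_i\otimes\Pi K_i$. Then $\|V_j-V\|_F\le\Delta$, and $M$ has three properties.

- **Diagonal.** By (3.1), $\mathbb E\sum_iM_{ii}^2\lesssim s\gamma^2/n\to0$. The $M_{ii}$ are independent, so this also bounds the variance of $\operatorname{tr}M$. As $\mathbb E\|\Pi K_U\|^2=\tau_1$, we get $\operatorname{tr}M=\tau_1\operatorname{tr}A+o_P(1)$.

- **Operator norm.** For $v\in\mathbb R^N$, put $z_j=n^{-1/2}\sum_{i\in\mathcal I_j}v_i\Pi K_i$. Then $0\le v^\top Mv\le4\sum_j\|z_j\|^2$ and $\|z_j\|^2\le\|V_j\|_{\rm op}\sum_{i\in\mathcal I_j}v_i^2$. Hence $\|M\|_{\rm op}\le4(1+\Delta)$.

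- **Frobenius norm.** We have $\|M\|_F^2=\sum_{j,l}A_{jl}^2\operatorname{tr}(V_jV_l)$ and $|\operatorname{tr}(V_jV_l)-\tau_2|\le2\Delta\sqrt{\tau_2}+\Delta^2$. Since $\tau_2\gtrsim1$, it follows that $\|M\|_F^2=(1+o_P(1))\,\tau_2\operatorname{tr}A^2$, which diverges.

Apply Lemma B.1 to $\boldsymbol\epsilon/\sigma$, conditionally on the design. Its right side is $o_P(1)$. Bounded convergence and Slutsky's lemma give

$$\frac{Q-\sigma^2\tau_1\operatorname{tr}A}{\sigma^2\sqrt{2\tau_2\operatorname{tr}A^2}}\rightsquigarrow N(0,1). \tag{B.3}$$

*Conclusion.* Note that $r_T\sigma^2\tau_1=u_n$ and $r_T\sigma^2\sqrt{\tau_2}=\sqrt{u_n}$. With $b_n=B/(\sigma^2\sqrt{2\tau_2})$, (B.2) and (B.3) combine to

$$\frac{r_TT-u_n\operatorname{tr}A}{\sqrt{2u_n\operatorname{tr}A^2}}=\zeta_n+b_n+O_P\big(\sqrt{B/\tau_2}\big),\qquad\zeta_n\rightsquigarrow N(0,1). \tag{B.4}$$

In tests (b) and (c), the last two terms vanish. Since $u_n\ge\tau_2$, (B.4) then says that

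$$c\,r_TT\overset a\sim\chi^2_{c\,u_n\operatorname{tr}A},\qquad c=\operatorname{tr}A/\operatorname{tr}A^2.$$

The table gives $c=1/4$ for (b) and $c=c_s$ for (c). Replacing $c_s$ by $1/3$ multiplies the standardized statistic by $(3c_s)^{-1/2}$, which tends to one as $s\to\infty$.

In test (a), $B=B_n$, and the recentered limit follows by subtracting $b_n$ in (B.4). For general $B_n$, we have $\sqrt{B/\tau_2}\asymp b_n^{1/2}\tau_2^{-1/4}=o(1+b_n)$. Consider any subsequence along which $b_n\to b_\infty\in[0,\infty]$. The left side of (B.4) converges to $N(b_\infty,1)$ if $b_\infty<\infty$, and diverges to $+\infty$ in probability otherwise. So the limit is $N(0,1)$ if and only if $b_n\to0$. $\square$

**B.2. Proof of Lemma B.1.** Scale $M$ so that $2\|M\|_F^2=1$, and put $\vartheta=\|M\|_{\rm op}+(\sum_iM_{ii}^2)^{1/2}$. Let $G$ be a standard Gaussian vector independent of $\boldsymbol\epsilon$.

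For $v=\boldsymbol\epsilon$ and for $v=G$, the diagonal part $\sum_iM_{ii}(v_i^2-1)$ has $L^2$ norm $O(\vartheta)$. Deleting it changes the characteristic function by $O(\vartheta)$.

In the off-diagonal part, replace the $\epsilon_i$ by the $G_i$ one at a time. As a function of its $i$-th coordinate, this part is $R+2v_iL$, where $L=\sum_{i'\ne i}M_{ii'}v_{i'}$ and $(R,L)$ is independent of $(\epsilon_i,G_i)$. Let $m_i\le\|M\|_{\rm op}$ be the Euclidean norm of the $i$-th row of $M$. Expanding the fourth power gives $\mathbb EL^4\lesssim m_i^4$. The first two moments of $\epsilon_i$ and $G_i$ agree, so by Taylor's formula this replacement changes the characteristic function by $O(\mathbb E|L|^3)=O(m_i^3)$. The total change is $O(\vartheta)$, because $\sum_im_i^3\le\|M\|_{\rm op}\|M\|_F^2$.

Finally, $G^\top MG-\operatorname{tr}M$ has the law of $\sum_i\nu_i(G_i^2-1)$, where the $\nu_i$ are the eigenvalues of $M$. The $i$-th summand has characteristic function $e^{-t^2\nu_i^2}+O(|\nu_i|^3)$. All factors have modulus at most one, $\sum_i\nu_i^2=1/2$ and $\sum_i|\nu_i|^3\le\vartheta$. The product is therefore $e^{-t^2/2}+O(\vartheta)$. $\square$

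**B.3. Proof of Proposition 4.2.** Since $\mathcal N\ge1$, we have $\xi_\lambda\ge\sqrt{\log2}$. Thus (4.3) gives $s\gamma^2r_n^2\to0$, and hence $s\gamma\kappa^2\to0$. If $\tau_2\gtrsim1$, then $\tau_1/\tau_2\lesssim\gamma$, and (4.2) follows.

For fixed kernels, $h_2\lambda_2$ is a positive increasing function of $\lambda_2$. So $nh_2\lambda_2\to0$ forces $\lambda_2\to0$. Each $w_k$ then tends to one, and $\tau_2$ tends to the rank $r\in[1,\infty]$ of $\mathcal H_2$. Since $\tau_2\le u_n\le r$, the sequence $u_n$ has the same limit. The remaining claims follow. $\square$
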